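# Sharp Jackson Inequalities for RKHS Approximation by Bessel Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study best approximation from a ball of a reproducing kernel Hilbert space (RKHS) built from Bessel functions. Tian, Sheng and Wang bounded the $L^2$ error by an unspecified multiple of a first-order semigroup modulus. We find the exact constant in their inequality, for every order and every step. For Fourier–Bessel convolution kernels we then measure the error in $L^p$, $1\le p<\infty$, and use the modulus of continuity of the Bessel translation. The limiting Jackson constant is $\max(2^{1/p-1},2^{-1/p})$. For $p\le2$ it is attained for every kernel. For $p>2$ and a kernel with nonincreasing transform $\widehat\phi$, it is attained if and only if $\int_1^\infty\lambda^{-2}\log(1/\widehat\phi(\lambda))\,d\lambda<\infty$. In both ranges we give explicit upper and lower bounds for the least admissible step, which match up to constants. For subexponential kernels and $p>3$ we find its exact asymptotics.

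**Keywords:** Bessel function; Fourier–Bessel series; Fourier–Bessel transform; reproducing kernel Hilbert space; Jackson inequality; sharp constant; quasi-analyticity; learning theory

## 1. Introduction

The error of kernel regularized regression has a deterministic part, which measures how well a ball of the hypothesis space approximates the regression function. Let $K$ be a Mercer kernel with integral operator $L_K$ on $L^2$. Its RKHS is $\mathcal H_K=L_K^{1/2}(L^2)$, with norm $\|g\|_K=\|L_K^{-1/2}g\|_2$. The quantity to be estimated is

$$I(f,\gamma)_p=\inf\{\|f-g\|_p:\ g\in\mathcal H_K,\ \|g\|_K\le\gamma\}.$$

For $p=2$, Smale and Zhou [2] described its power decay by interpolation spaces, and Sheng and Wang [3] related the associated $K$-functional to moduli of smoothness. Tian, Sheng and Wang [1, Theorems 1 and 2] treated kernels given by Fourier–Bessel series and transforms. They proved the Jackson inequality

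$$I(f,\gamma)_2\le C\,\omega_1\Big(f,\frac{\|f\|_2}{\gamma}\Big),\qquad \omega_1(f,t)=\big\|f-e^{-tL_K^{-1/2}}f\big\|_2,\tag{1}$$

and asked for a version with moduli of higher order. The constant in (1) is not specified, the error is measured only in $L^2$, and the modulus depends on the kernel.

For trigonometric approximation, sharp constants are classical. Berdyshev [4] obtained the lower bound

$$c_p=\max\big(2^{1/p-1},\,2^{-1/p}\big)$$

for the Jackson constant in $L^p$. Chernykh [5,6] showed that it is attained for $1\le p\le2$. For entire functions on the half-line with a power weight and $1\le p<2$, the corresponding inequality is due to Moskovskii [7] and its sharpness to Ivanov [8]. These theorems concern band-limited approximants and do not cover $p>2$.

We first determine the exact constant in (1), for all orders. We then replace $\omega_1$ by the translation modulus $\Omega$, which does not depend on the kernel, and study

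$$I(f,\gamma)_p\le c_p\,\Omega(f,\delta)_p,\qquad 1\le p<\infty .$$

As in (1), the step $\delta$ may depend on $f$ and $\gamma$ only through $\|f\|_2/\gamma$. Our main result, Theorem 3, concerns $p>2$. It shows that the least such step is governed by the integral

$$\int_0^\infty\log^+\frac{\|f\|_2^2}{\gamma^2\,\widehat\phi(\lambda)}\,\frac{d\lambda}{\lambda^2}.$$

Section 2 contains the notation and three lemmas. Section 3 states the $L^2$ results and Section 4 the $L^p$ results. All proofs are in Section 5. Section 6 compares the results with earlier work, and Appendix A records a classical inequality for entire functions.

## 2. Preliminaries

The standard facts on Bessel harmonic analysis used here can be found in [9]. Functions are real unless stated otherwise, and $1/p+1/q=1$.

Fix $\alpha>-1/2$. Put $d\mu(x)=x^{2\alpha+1}dx/(2^\alpha\Gamma(\alpha+1))$ and $L^p=L^p(\mathbb R_+,\mu)$. Let $\nu$ be the probability measure on $[0,\pi]$ proportional to $\sin^{2\alpha}\theta\,d\theta$. The normalized Bessel function is

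$$j_\alpha(z)=\sum_{n\ge0}\frac{(-z^2/4)^n}{n!\,(\alpha+1)_n}=\int_0^\pi e^{iz\cos\theta}d\nu(\theta).$$

It satisfies $|j_\alpha(z)|\le e^{|\operatorname{Im}z|}$. For real $x$ we have $j_\alpha(x)\ge1-x^2/2$, and $j_\alpha(x)\to0$ as $x\to\infty$. Fix $z_\alpha>0$ such that $|j_\alpha(x)|\le1/e$ for $x\ge z_\alpha$.

The Fourier–Bessel transform $\widehat f(\lambda)=\int f(x)j_\alpha(\lambda x)\,d\mu(x)$ is a unitary involution of $L^2$. It turns the Bessel operator $l_\alpha=\frac{d^2}{dx^2}+\frac{2\alpha+1}x\frac d{dx}$ into multiplication by $-\lambda^2$. The Bessel translation is

$$T_hf(x)=\int_0^\pi f([x,h]_\theta)\,d\nu(\theta),\qquad [x,h]_\theta=\sqrt{x^2+h^2-2xh\cos\theta},$$

and $\widehat{T_hf}(\lambda)=j_\alpha(\lambda h)\widehat f(\lambda)$.

**The kernels.** We use the two families of [1].

*Series kernels.* Let $\lambda_i$ be the positive zeros of $j_\alpha$. Normalizing the functions $j_\alpha(\lambda_ix)$ gives an orthonormal basis $(e_i)$ of $L^2([0,1],x^{2\alpha+1}dx)$. The kernel is a uniformly convergent series $K(x,y)=\sum h_ie_i(x)e_i(y)$ with $h_i>0$. Then $L_Ke_i=h_ie_i$ and $h_i\to0$.

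*Convolution kernels.* Here $K(x,y)=T_x\phi(y)$, where $\phi$ satisfies the following assumption.

**Assumption 1.** $\phi\in L^1$, $\widehat\phi\in L^1$, and $\widehat\phi>0$ on $[0,\infty)$.

The further condition (30) of [1] is not needed. Write $b=\widehat\phi^{\,1/2}$. This function is positive, continuous, and tends to $0$ at infinity. The RKHS norm is $\|g\|_K=\|\widehat g/b\|_2$.

**The modulus of continuity.** Let $\pi_h$ be the image of $\mu\times\nu$ under $(x,\theta)\mapsto(x,[x,h]_\theta)$. Define

$$D_p(f,h)=\iint|f(x)-f(y)|^p\,d\pi_h(x,y),\qquad \Omega(f,\delta)_p=\sup_{0\le h\le\delta}D_p(f,h)^{1/p}.$$

When $2\alpha+2$ is an integer, $\Omega$ is the ordinary $L^p$ modulus of continuity of $f(|\cdot|)$ on $\mathbb R^{2\alpha+2}$, up to the normalization of the measure.

In general, regard $(x,\theta)$ as polar coordinates of a point $z=(z_1,z_2)$ in the upper half-plane. Then $\mu\times\nu$ is a multiple of $z_2^{2\alpha}dz_1dz_2$, and $[x,h]_\theta=|z-(h,0)|$. The reflection $z_1\mapsto h-z_1$ shows that $\pi_h$ is symmetric, so both of its marginals equal $\mu$. Invariance under horizontal shifts shows that $D_p(f,h)^{1/p}$ is continuous and subadditive in $h$. Hence

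$$D_p(f,h)\le\lceil h/\delta\rceil^p\,\Omega(f,\delta)_p^p.\tag{2}$$

For a probability measure $V$ on $\mathbb R_+$, put $\widehat V(\lambda)=\int j_\alpha(\lambda h)\,dV(h)$. Plancherel's theorem gives, also for complex $f\in L^2$,

$$\int D_2(f,h)\,dV(h)=2\int(1-\widehat V)\,|\widehat f|^2d\mu.\tag{3}$$

Let $\mathcal P_\delta$ denote the probability measures on $[0,\delta]$. The convolution $V*W$ is the image of $V\times W\times\nu$ under $(h,h',\theta)\mapsto[h,h']_\theta$. We have $\mathcal P_\delta*\mathcal P_{\delta'}\subset\mathcal P_{\delta+\delta'}$, and the product formula for $j_\alpha$ gives $\widehat{V*W}=\widehat V\widehat W$.

For a convolution kernel and $C,\sigma,\delta>0$, we denote by $J_p(C,\sigma,\delta)$ the statement

$$I(f,\sigma\|f\|_2)_p\le C\,\Omega(f,\delta)_p\quad\text{for all }f\in L^2\cap L^p.$$

It remains true when $C$, $\sigma$ or $\delta$ is increased. Our upper bounds come from the following lemma.

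**Lemma 1.** *Let $1\le p<\infty$, and let $V$ be a probability measure on $\mathbb R_+$ with $0\le\widehat V\le\sigma b$. Then, for $f\in L^2\cap L^p$,*

$$I(f,\sigma\|f\|_2)_p\le c_p\Big(\int D_p(f,h)\,dV(h)\Big)^{1/p}.$$

For lower bounds we use bounded measurable periodic functions on $\mathbb R$. Write $\langle P\rangle$ for the mean of such a function, and $a_\xi(P)=\langle Pe^{-i\xi\,\cdot}\rangle$ for its Fourier coefficients. Put

$$d_p(P,h)=\int_0^\pi\big\langle|P-P(\cdot-h\cos\theta)|^p\big\rangle\,d\nu(\theta),\qquad B(Q)=\sum_\xi|a_\xi(Q)|^2\,b(|\xi|)^2 .$$

Since $b$ vanishes at infinity, $B(Q_n)\to B(Q)$ whenever the $Q_n$ are uniformly bounded, have a common period, and converge weakly to $Q$.

**Lemma 2.** *Assume $J_p(C,\sigma,\delta)$. Take finitely many numbers $m_j>0$ and pairs $(P_j,Q_j)$ of bounded measurable functions, each pair having a common period. Then*

$$\begin{aligned}\sum m_j\langle P_jQ_j\rangle\le{}& C\max_{0\le h\le\delta}\Big(\sum m_jd_p(P_j,h)\Big)^{1/p}\Big(\sum m_j\langle|Q_j|^q\rangle\Big)^{1/q}\\&+\sigma\Big(\sum m_j\langle P_j^2\rangle\Big)^{1/2}\Big(\sum m_jB(Q_j)\Big)^{1/2}.\end{aligned}\tag{4}$$

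*For $p=1$, the factor containing $q$ means $\max_j\|Q_j\|_\infty$.*

The last lemma supplies the test functions for $p>2$. Define

$$F(P,Q;h)=\langle PQ\rangle-\frac1{2p}\,d_p(P,h)-\frac1q\langle|Q|^q\rangle .$$

**Lemma 3.** *Let $2<p<\infty$. There is a constant $C_p>0$, depending only on $p$, with the following property. For $\lambda>0$, $0<\varepsilon\le1/2$ and $0<|\eta|\le1$, there are uniformly bounded $2\pi/\lambda$-periodic functions $P_n,Q_n$ such that*

$$\limsup_{n\to\infty}\langle P_n^2\rangle\le3\varepsilon+\frac{\eta^2}2,\qquad \lim_{n\to\infty}B(Q_n)=\frac{\varepsilon^2b(\lambda)^2}2,$$

*and $F(P_n,Q_n;h)\ge G(h)-o(1)$ uniformly in $h\ge0$, where*

$$G(h)=\frac{\varepsilon\eta}2\,j_\alpha(\lambda h)-C_p\big(\varepsilon\eta^2+|\eta|^p+\varepsilon^2\big).\tag{5}$$

## 3. Sharp Estimates in $L^2$ with Fourier–Bessel Series and Transforms

In this section $K$ belongs to either family, and $A=L_K^{-1/2}$. We use only that $A$ is positive, injective, self-adjoint and unbounded, with domain $\mathcal H_K$. Thus the cases $\widehat\phi=\lambda^{-2}$ and $\widehat\phi=\lambda^{-4}$ of [1] are also covered. For $r>0$ put

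$$\omega_r(f,t)=\|(1-e^{-tA})^rf\|_2 .$$

**Proposition 1.** *Let $u,v$ be bounded, continuous, nonnegative functions on $(0,\infty)$. The inequality*

$$I\big(f,\|v(A)f\|_2\big)_2\le\|u(A)f\|_2$$

*holds for all $f\in L^2$ if and only if $u(x)+v(x)/x\ge1$ for every $x>0$ in the spectrum of $A$.*

**Theorem 1.** *Let $r,\tau>0$.*

*(i) The least constant $C$ such that $I(f,\gamma)_2\le C\,\omega_r(f,\tau\|f\|_2/\gamma)$ for all $f$ and all $\gamma>0$ is*

$$C(r,\tau)=\sup_{y>1}\frac{1-1/y}{(1-e^{-\tau y})^r}\ \ge 1 .$$

*It is unchanged if the inequality is required only for $\gamma\ge\sigma_0\|f\|_2$, with any fixed $\sigma_0$.*

*(ii) $C(r,\tau)=1$ if and only if $\tau\ge\tau_r:=\max_{z>0}z\big(1-(1-e^{-z})^r\big)$. Here $\tau_1=1/e$, and $\tau_r\le1/e+\log r$ for $r\ge1$.*

*(iii) The inequality $I\big(f,s\,\omega_1(f,t)/t\big)_2\le\omega_r(f,t)$ holds for all $f$ and all $t>0$ if and only if*

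$$s\ge s_r:=\sup_{z>0}\frac{z\big(1-(1-e^{-z})^r\big)}{1-e^{-z}}.$$

*In particular, $s_1=1$.*

The sharp form of (1) is therefore

$$I(f,\gamma)_2\le\omega_1\Big(f,\frac{\|f\|_2}{e\gamma}\Big),\qquad\gamma>0.$$

Neither the constant $1$ nor the factor $1/e$ can be lowered.

Part (iii) also improves the order given by (1). If $\omega_1(f,t)=O(t^\theta)$ with $0<\theta<1$, then (1) gives $O(\gamma^{-\theta})$. Part (iii) gives $O(\gamma^{-\theta/(1-\theta)})$, which is the order known from [2].

## 4. Sharp Estimates in $L^p$ with the Fourier–Bessel Transform

Let $K$ be a convolution kernel satisfying Assumption 1, and let $\sigma>1/b(0)$. The parameter $\sigma$ stands for $\gamma/\|f\|_2$. Define

$$N(\sigma)=\inf\{\lambda\ge0:\sigma b(\lambda)<1\},\qquad \Theta(\sigma)=\frac2\pi\int_0^\infty\log^+\frac1{\sigma b(\lambda)}\,\frac{d\lambda}{\lambda^2}.$$

Then $0<N(\sigma)<\infty$, while $\Theta(\sigma)$ may be infinite. The *optimal step* is

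$$\delta_p(\sigma)=\inf\{\delta>0:\ J_p(c_p,\sigma,\delta)\text{ holds}\},\qquad\inf\emptyset=\infty .$$

**Theorem 2.** *Let $1\le p<\infty$.*

*(i) If $J_p(C,\sigma,\delta)$ holds, then $C\ge c_p$ and $\delta\ge1/(4CN(2\sigma))$.*

*(ii) For each $C>c_p$ there is $\tau=\tau(\alpha,p,C)$ such that $J_p(C,\sigma,\tau/N(\sigma))$ holds.*

*(iii) If $p\le2$, then (ii) also holds for $C=c_p$, with $\tau=\tau(\alpha)$. Hence*

$$\frac1{4N(2\sigma)}\le\delta_p(\sigma)\le\frac{\tau(\alpha)}{N(\sigma)} .$$

For $p>2$ the endpoint $C=c_p=2^{-1/p}$ behaves differently. Put

$$\kappa_p=2-\frac4p\quad(2<p\le3),\qquad\kappa_p=1\quad(p>3).$$

**Proposition 2.** *Let $2<p<\infty$.*

*(i) If some $W\in\mathcal P_{\delta/2}$ satisfies $|\widehat W|\le\sigma b$, then $J_p(2^{-1/p},\sigma,\delta)$ holds.*

*(ii) If $J_p(2^{-1/p},\sigma,\delta)$ holds, then some $V\in\mathcal P_\delta$ satisfies $|\widehat V|\le(M_p\sigma b)^{\kappa_p}$. Here $M_p\ge1$ depends only on $p$, and $M_p=1$ for $p>3$.*

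For $p>3$ this determines $\delta_p(\sigma)$ within a factor $2$, for every kernel and every $\sigma$. Our main theorem makes the answer explicit.

**Theorem 3.** *Let $2<p<\infty$, let $\widehat\phi$ be nonincreasing, and let $\sigma>e/b(0)$. Then*

$$\kappa_p\,\Theta(M_p\sigma)\le\delta_p(\sigma)\le\pi z_\alpha\,\Theta(\sigma/e).\tag{6}$$

*The lower bound does not require monotonicity. Moreover, the following are equivalent:*

*(a) $J_p(2^{-1/p},\sigma,\delta)$ holds for some $\sigma$ and some $\delta$;*

*(b) for every $\delta>0$, it holds for all sufficiently large $\sigma$;*

*(c) $\displaystyle\int_1^\infty\log\frac1{\widehat\phi(\lambda)}\,\frac{d\lambda}{\lambda^2}<\infty$.*

*Under these conditions, for $0\ne f\in L^2\cap L^p$ and $\gamma>e\|f\|_2/b(0)$,*

$$I(f,\gamma)_p\le2^{-1/p}\,\Omega\Big(f,\ \pi z_\alpha\,\Theta\Big(\frac{\gamma}{e\|f\|_2}\Big)\Big)_p .\tag{7}$$

The kernels in the following examples are mixtures of Gauss kernels, and they satisfy Assumption 1.

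**Example 1.** Let $\widehat\phi=(1+\lambda^2)^{-s}$ with $s>\alpha+1$. Both $1/N(\sigma)$ and $\Theta(\sigma)$ have order $\sigma^{-1/s}$ as $\sigma\to\infty$. Hence, for all $1\le p<\infty$ and $\gamma\ge3\|f\|_2$,

$$I(f,\gamma)_p\le c_p\,\Omega\big(f,\ C_{\alpha,s}(\|f\|_2/\gamma)^{1/s}\big)_p .$$

The constant $c_p$ and the order of the step are both optimal.

**Example 2.** The two examples of [1] are $\widehat\phi=e^{-t\lambda}$ and $\widehat\phi=e^{-t\lambda^2}$. For these kernels the constant $c_p$ is attained when $p\le2$. When $p>2$, every larger constant is admissible for suitable $\sigma$ and $\delta$, but $c_p$ itself never is.

**Example 3.** Let $\widehat\phi=e^{-2\lambda^\beta}$ with $0<\beta<1$. Then

$$N(\sigma)=(\log\sigma)^{1/\beta},\qquad\Theta(\sigma)=\frac2\pi\,\frac\beta{1-\beta}\,(\log\sigma)^{1-1/\beta}.\tag{8}$$

So the optimal step grows by a factor of order $\log\sigma$ as soon as $p$ exceeds $2$.

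In the last example we can also find the leading constant.

**Theorem 4.** *Let $\widehat\phi=e^{-2\lambda^\beta}$ with $0<\beta<1$, and put $S=\int_0^{\pi/2}\cos^{1-\beta}\theta\,d\theta$. For every $3<p<\infty$ and $\alpha>-1/2$,*

$$\delta_p(\sigma)=\big(1+o(1)\big)\,\frac\beta{1-\beta}\,S^{-1/\beta}\,(\log\sigma)^{1-1/\beta},\qquad\sigma\to\infty .$$

## 5. Proofs

**Proof of Lemma 1.** Let $g=\int T_hf\,dV(h)$. Then $\widehat g=\widehat V\widehat f$, so $\|g\|_K\le\sigma\|f\|_2$.

The measure $\pi_V=\int\pi_h\,dV(h)$ is symmetric, with marginals $\mu$. For complex functions $\Phi$ on $\mathbb R_+^2$ define

$$\mathcal S\Phi(x)=\frac12\iint\big(\Phi(x,[x,h]_\theta)-\Phi([x,h]_\theta,x)\big)\,d\nu(\theta)\,dV(h).$$

The operator $\mathcal S:L^p(\pi_V)\to L^p(\mu)$ has norm at most $1$ for $p=1$ and for $p=\infty$. For $\psi\in L^2$, symmetry gives

$$\int\mathcal S\Phi\cdot\psi\,d\mu=\frac12\iint\Phi(x,y)\big(\psi(x)-\psi(y)\big)\,d\pi_V .$$

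By (3) and $\widehat V\ge0$, we have $\iint|\psi(x)-\psi(y)|^2d\pi_V\le2\|\psi\|_2^2$. So the norm of $\mathcal S$ for $p=2$ is at most $2^{-1/2}$. By the Riesz–Thorin theorem, its norm is at most $c_p$ for every $p$.

Apply this to $\Phi(x,y)=f(x)-f(y)$, for which $\mathcal S\Phi=f-g$. $\square$

**Proof of Lemma 2.** By passing to Fejér means, we may assume that all $P_j,Q_j$ are continuous.

Let $f,\psi$ be bounded with compact support. For $g\in\mathcal H_K$,

$$\int f\psi\,d\mu\le\|f-g\|_p\|\psi\|_q+\|g\|_K\|b\widehat\psi\|_2.$$

The hypothesis therefore gives

$$\int f\psi\,d\mu\le C\,\Omega(f,\delta)_p\|\psi\|_q+\sigma\|f\|_2\|b\widehat\psi\|_2 .\tag{9}$$

Choose disjoint compact intervals $E_j\subset(0,\infty)$ with $\mu(E_j)=m_j$. For large $R$ put

$$f_R=\sum\mathbf 1_{RE_j}P_j,\qquad\psi_R=\sum\mathbf 1_{RE_j}Q_j .$$

If $Z$ is continuous and has a given period, integration by parts gives

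$$R^{-2\alpha-2}\int_{RE_j}Z\,d\mu=m_j\langle Z\rangle+O(\|Z\|_\infty/R).\tag{10}$$

This yields the limits of the normalized integrals of $f_R\psi_R$, $f_R^2$ and, for $q<\infty$, $|\psi_R|^q$.

Let $h$ range over a bounded interval. We have $|[x,h]_\theta-x|\le h$. So, outside a set of $x$ of measure $O(R^{2\alpha+1})$, the points $x$ and $[x,h]_\theta$ either lie in the same interval $RE_j$ or both lie outside all these intervals. In the first case $[x,h]_\theta=x-h\cos\theta+O(1/R)$. Uniform continuity and (10) now give, uniformly for bounded $h$,

$$R^{-2\alpha-2}D_p(f_R,h)\to\sum m_jd_p(P_j,h),$$

$$R^{-2\alpha-2}\int\psi_R\,T_h\psi_R\,d\mu\to\sum_jm_j\sum_\xi|a_\xi(Q_j)|^2j_\alpha(\xi h).$$

The left side of the second relation is bounded uniformly in all $h\ge0$ and $R$, since $T_h$ is a contraction of $L^2$. By Fubini's theorem,

$$\|b\widehat\psi_R\|_2^2=\int\phi(h)\Big(\int\psi_R\,T_h\psi_R\,d\mu\Big)d\mu(h).$$

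As $\phi\in L^1$, dominated convergence gives $R^{-2\alpha-2}\|b\widehat\psi_R\|_2^2\to\sum m_jB(Q_j)$.

Insert $f_R,\psi_R$ in (9), divide by $R^{2\alpha+2}$, and let $R\to\infty$. $\square$

**Proof of Lemma 3.** Write $\{\cdot\}$ for the fractional part. Let $\chi_n$ and $\chi_m'$ be the indicators of the sets of $x$ defined by

$$\Big\{\frac{n\lambda x}{2\pi}\Big\}<\varepsilon(1+\cos\lambda x)\qquad\text{and}\qquad\Big\{\frac{m\lambda x}{2\pi}\Big\}<\varepsilon,$$

respectively. They have period $2\pi/\lambda$, and they converge weakly to $\varepsilon(1+\cos\lambda x)$ and to $\varepsilon$.

The frequencies of $\chi'_m$ are multiples of $m\lambda$. Hence, for every $s\in\mathbb R$,

$$\big|\langle\chi_n\,\chi_m'(\cdot-s)\rangle-\varepsilon\langle\chi_n\rangle\big|\le\Big(\sum_{|\xi|\ge m\lambda}|a_\xi(\chi_n)|^2\Big)^{1/2}.$$

We can thus choose $m(n)\ge n$ so that

$$\langle\chi_n\,\chi'_{m(n)}(\cdot-s)\rangle\to\varepsilon^2\quad\text{uniformly in }s.\tag{11}$$

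Put

$$Q_n=\chi_n-\chi'_{m(n)},\qquad P_n=Q_n+\eta\cos\lambda x .$$

The function $Q_n$ takes values in $\{0,\pm1\}$ and converges weakly to $\varepsilon\cos\lambda x$. This gives the limit of $B(Q_n)$. With $w_n=\langle|Q_n|\rangle$, we have

$$w_n\le2\varepsilon+o(1),\qquad\langle|Q_n|^q\rangle=w_n,\qquad\langle P_nQ_n\rangle=w_n+\frac{\varepsilon\eta}2+o(1).\tag{12}$$

Also $\langle P_n^2\rangle=w_n+\varepsilon\eta+\eta^2/2+o(1)$, which gives the stated bound for $\langle P_n^2\rangle$.

Fix $s$ and put

$$X=Q_n-Q_n(\cdot-s),\qquad Y=\eta\big(\cos\lambda x-\cos\lambda(x-s)\big).$$

Then $|X|\in\{0,1,2\}$ and $|Y|\le2|\eta|\le2$. There is a constant $C$, depending only on $p$, such that

$$|X+Y|^p\le|X|+pXY+C\big(\eta^2|X|+|\eta|^p+\mathbf 1_{|X|=2}\big).$$

For $X=0$ this follows from $|Y|\le2|\eta|$. For $|X|=1$ it is Taylor's formula for $|1+XY|^p$. For $|X|=2$ it holds because all terms are bounded.

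Now take means. We have $\langle|X|\rangle\le2w_n$. If $|X|=2$ at $x$, then $\chi_n=1$ at one of the points $x,x-s$ and $\chi'_{m(n)}=1$ at the other. So (11) gives $\langle\mathbf 1_{|X|=2}\rangle\le2\varepsilon^2+o(1)$. Finally,

$$\langle XY\rangle=2\eta(1-\cos\lambda s)\langle Q_n\cos\lambda x\rangle=\varepsilon\eta(1-\cos\lambda s)+o(1).$$

All error terms are uniform in $s$. Setting $s=h\cos\theta$ and integrating against $\nu$ gives

$$d_p(P_n,h)\le2w_n+p\,\varepsilon\eta\big(1-j_\alpha(\lambda h)\big)+4C\big(\varepsilon\eta^2+|\eta|^p+\varepsilon^2\big)+o(1).$$

Substitute this and (12) in the definition of $F$. The terms containing $w_n$ cancel because $1/p+1/q=1$. We obtain (5) with $C_p=2C/p$. $\square$

**Proof of Proposition 1.** Suppose the pointwise condition holds. Let $m(x)=\min(1,v(x)/x)$ and $g=m(A)f$. On the spectrum, $xm(x)\le v(x)$ and $0\le1-m(x)\le u(x)$. Thus $\|Ag\|_2\le\|v(A)f\|_2$ and $\|f-g\|_2\le\|u(A)f\|_2$.

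Conversely, let $x>0$ be in the spectrum. Take a unit vector $f$ with spectral support in $[x-\varepsilon,x+\varepsilon]$, where $\varepsilon<x$. If $\|Ag\|_2\le\|v(A)f\|_2$, then

$$\|f-g\|_2\ge1-(g,f)\ge1-\|v(A)f\|_2\,\|A^{-1}f\|_2 .$$

Hence $\|u(A)f\|_2\ge1-\|v(A)f\|_2\|A^{-1}f\|_2$. Letting $\varepsilon\to0$ gives $u(x)\ge1-v(x)/x$. $\square$

**Proof of Theorem 1.** (i) Fix $\sigma=\gamma/\|f\|_2$. Apply Proposition 1 with $v=\sigma$ and $u(x)=C(1-e^{-\tau x/\sigma})^r$. With $y=x/\sigma$, the condition becomes

$$C(1-e^{-\tau y})^r\ge1-1/y.$$

The spectrum is unbounded, so every $y>0$ occurs, even under the restriction $\sigma\ge\sigma_0$. Letting $y\to\infty$ shows that $C(r,\tau)\ge1$.

(ii) For $C=1$ and $z=\tau y$, the condition reads $\tau\ge z(1-(1-e^{-z})^r)$. For $r=1$ the right side is $ze^{-z}$, with maximum $1/e$. For $r\ge1$ it is at most $z\min(1,re^{-z})\le\log r+1/e$.

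(iii) Apply Proposition 1 with $u(x)=(1-e^{-tx})^r$ and $v(x)=s(1-e^{-tx})/t$, and put $z=tx$. For $r=1$ the supremum is $\sup_{z>0}z/(e^z-1)=1$. $\square$

**Proof of Theorem 2.** (i) Take $\lambda=N(2\sigma)$, so that $\sigma b(\lambda)=1/2$. Use (4) with the single pair $P=Q=\cos\lambda x$ and weight $1$. Since $d_p(P,h)\le(\lambda h)^p$, we get $\frac12\le C\lambda\delta+\frac14$. This is the bound for $\delta$.

Let $p\ge2$, and let $P=Q$ be the indicator of the set where $\{nx\}<\varepsilon$. Then $d_p(P,h)\le2\varepsilon$, and $B(Q)\to\varepsilon^2b(0)^2$ as $n\to\infty$. So (4) gives

$$\varepsilon\le C\,2^{1/p}\varepsilon+\sigma b(0)\varepsilon^{3/2}.$$

Letting $\varepsilon\to0$ yields $C\ge2^{-1/p}$.

Let $p<2$. Put $w(x)=\operatorname{sgn}\sin x$ and $\zeta(z)=\sum_k|a_k(w)|^2j_\alpha(kz)$. The function $\zeta$ is continuous, with $|\zeta|\le1$, $\zeta(0)=1$ and $\zeta(\infty)=0$. Given an integer $L\ge1$, there is therefore an interval $[z',z'']\subset(0,\infty)$ outside which $\zeta\ge-1/L$ on $\mathbb R_+$.

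For $n>z''/z'$ and $1\le j\le L$, take $P_j=Q_j=w(n^jx)$ and $m_j=1/L$. Then $d_p(P_j,h)=2^{p-1}(1-\zeta(n^jh))$. For each $h$, at most one of the numbers $n^jh$ lies in $[z',z'']$. Hence (4) gives

$$1\le C\,2^{1-1/p}(1+2/L)^{1/p}+\sigma\sup_{\lambda\ge n}b(\lambda).$$

Letting $n\to\infty$ and then $L\to\infty$ yields $C\ge2^{1/p-1}$.

(ii) Fix a nonzero, nonnegative, smooth even function $v$ supported in $[-\frac12,\frac12]$. The probability measure $dU_0=\widehat v^{\,2}d\mu/\|v\|_2^2$ has finite moments of all orders. Its transform

$$\widehat U_0(\lambda)=\|v\|_2^{-2}\int v\,T_\lambda v\,d\mu$$

is nonnegative and vanishes for $\lambda\ge1$.

Let $N=N(\sigma)$, and let $U$ be the image of $U_0$ under $h\mapsto h/N$. Then $\widehat U(\lambda)=\widehat U_0(\lambda/N)$, so $0\le\widehat U\le\sigma b$. Lemma 1 and (2) give

$$I(f,\sigma\|f\|_2)_p\le c_p\Big(\int\lceil h/\tau\rceil^p\,dU_0(h)\Big)^{1/p}\,\Omega(f,\tau/N)_p .$$

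The integral tends to $1$ as $\tau\to\infty$.

(iii) Put $a=2\alpha+6$, $z=(1-x^2)_+$ and $u=z^3$. Differentiation gives

$$(l_\alpha+a^2)u=z\big(15+(az-3)^2\big)\ge0 .$$

Let $V_0\in\mathcal P_2$ be the convolution of the probability measures proportional to $u\,d\mu$ and $(l_\alpha+a^2)u\,d\mu$. Then

$$\widehat V_0(\lambda)=\Big(1-\frac{\lambda^2}{a^2}\Big)\frac{\widehat u(\lambda)^2}{\widehat u(0)^2}\le\Big(1-\frac{\lambda^2}{a^2}\Big)_+ .$$

Put $m=\frac12\int h^2dU_0$ and $L=a\sqrt m$. We have

$$\widehat U_0(\lambda)\ge(1-m\lambda^2)_+\ge\widehat V_0(L\lambda).$$

So the image $V\in\mathcal P_{2L/N}$ of $V_0$ under $h\mapsto Lh/N$ satisfies $\widehat V\le\widehat U$. We claim that

$$\int D_p(f,h)\,dU(h)\le\int D_p(f,h)\,dV(h),\qquad1\le p\le2.\tag{13}$$

For $p=2$ this follows from (3), also for complex $f$. For $p<2$, a change of variable shows that $|s|^p=k_p\int_0^\infty|e^{its}-1|^2t^{-1-p}dt$ with some $k_p>0$. Hence

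$$D_p(f,h)=k_p\int_0^\infty D_2(e^{itf}-1,h)\,t^{-1-p}\,dt .$$

Since $e^{itf}-1\in L^2$, the case $p=2$ implies (13). Lemma 1, applied to $U$, and (13) now give $J_p(c_p,\sigma,2L/N)$. $\square$

**Proof of Proposition 2.** (i) The measure $V=W*W$ lies in $\mathcal P_\delta$, and $0\le\widehat V=\widehat W^2\le|\widehat W|\le\sigma b$. Apply Lemma 1.

(ii) Young's inequality gives $2^{-1/p}x^{1/p}y^{1/q}\le x/(2p)+y/q$ for $x,y\ge0$. So (4) implies

$$\min_{0\le h\le\delta}\sum m_jF(P_j,Q_j;h)\le\sigma\Big(\sum m_j\langle P_j^2\rangle\Big)^{1/2}\Big(\sum m_jB(Q_j)\Big)^{1/2}.\tag{14}$$

Take finitely many triples $(\lambda_j,\varepsilon_j,\eta_j)$ as in Lemma 3. Let $P_{j,n}$, $Q_{j,n}$ and $G_j$ be the corresponding functions. Put

$$u_j=\Big(3\varepsilon_j+\frac{\eta_j^2}2\Big)^{1/2},\qquad v_j=\frac{\varepsilon_jb(\lambda_j)}{\sqrt2},\qquad H_j=\Big(\frac{u_j}{v_j}\Big)^{1/(p-2)}.$$

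Apply (14) to the pairs $(H_jP_{j,n},H_j^{p-1}Q_{j,n})$ with weights $m_jH_j^{-p}$. Note that

$$F(HP,H^{p-1}Q;h)=H^pF(P,Q;h),\qquad H_j^{2-p}u_j^2=H_j^{p-2}v_j^2=u_jv_j .$$

Letting $n\to\infty$, we obtain

$$\min_{0\le h\le\delta}\sum m_j\big(G_j(h)-\sigma u_jv_j\big)\le0 .$$

The triples and the positive weights were arbitrary. Thus the convex cone in $C[0,\delta]$ generated by all the functions $G-\sigma uv$ is disjoint from the open cone of strictly positive functions. By the Hahn–Banach and Riesz theorems, there is a single measure $V\in\mathcal P_\delta$ such that $\int G\,dV\le\sigma uv$ for every triple $(\lambda,\varepsilon,\eta)$.

Use both signs of $\eta$ and divide by $\varepsilon|\eta|/2$. For all $\lambda>0$, $0<\varepsilon\le\frac12$ and $0<\eta\le1$, this gives

$$|\widehat V(\lambda)|\le2C_p\Big(\eta+\frac{\eta^{p-1}}\varepsilon+\frac\varepsilon\eta\Big)+\sigma b(\lambda)\sqrt{1+\frac{6\varepsilon}{\eta^2}} .\tag{15}$$

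If $p>3$, take $\varepsilon=\eta^{(p+1)/2}$ and let $\eta\to0$. Then (15) gives $|\widehat V(\lambda)|\le\sigma b(\lambda)$.

If $2<p\le3$, take $\varepsilon=\eta^{p/2}/2$. Then (15) gives

$$|\widehat V(\lambda)|\le7C_p\,\eta^{p/2-1}+2\sigma b(\lambda)\,\eta^{p/4-1}.$$

When $\sigma b(\lambda)\le1$, the choice $\eta=(\sigma b(\lambda))^{4/p}$ yields

$$|\widehat V(\lambda)|\le(7C_p+2)\,(\sigma b(\lambda))^{\kappa_p}.$$

When $\sigma b(\lambda)>1$, this bound is trivial. So we may take $M_p=(7C_p+2)^{1/\kappa_p}$. In both cases the bound at $\lambda=0$ follows by continuity. $\square$

**Proof of Theorem 3.** *Lower bound.* Let $V\in\mathcal P_\delta$ and $a>0$. The function $\widehat V$ is even and entire, with $|\widehat V(z)|\le e^{\delta|\operatorname{Im}z|}$. Hence $E(z)=\widehat V(\sqrt{z^2+a^2})$ is entire and of exponential type at most $\delta$. It satisfies $|E|\le1$ on $\mathbb R$ and $E(ia)=1$. Proposition A1, with $y=a$ and $t=a\tan\theta$, gives

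$$\frac2\pi\int_0^{\pi/2}\log\frac1{|\widehat V(a/\cos\theta)|}\,d\theta\le\delta a .\tag{16}$$

Substitute $\lambda=a/\cos\theta$. The integrand is nonnegative, and

$$d\theta=\frac{a\,d\lambda}{\lambda\sqrt{\lambda^2-a^2}}\ge\frac{a\,d\lambda}{\lambda^{2}}.$$

Dividing by $a$ and letting $a\to0$, we find

$$\frac2\pi\int_0^\infty\log\frac1{|\widehat V(\lambda)|}\,\frac{d\lambda}{\lambda^2}\le\delta .$$

If $J_p(2^{-1/p},\sigma,\delta)$ holds, the measure in Proposition 2(ii) satisfies

$$\log\frac1{|\widehat V|}\ge\kappa_p\log^+\frac1{M_p\sigma b}.$$

Therefore $\delta\ge\kappa_p\Theta(M_p\sigma)$.

*Upper bound.* We may assume $\Theta(\sigma/e)<\infty$. Put $N_k=N(e^k\sigma)$ for $k\ge0$. Then $N_k\uparrow\infty$ and $\sigma b(N_k)=e^{-k}$. If $N_k\le\lambda$, monotonicity of $b$ gives $k+1\le\log(e/(\sigma b(\lambda)))$. Thus

$$\sum_{k\ge0}\frac1{N_k}=\int_0^\infty\#\{k:N_k\le\lambda\}\,\frac{d\lambda}{\lambda^2}\le\frac\pi2\,\Theta(\sigma/e).$$

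Set $\delta=\pi z_\alpha\Theta(\sigma/e)$. The convolution of the unit masses at $z_\alpha/N_0,\dots,z_\alpha/N_n$ lies in $\mathcal P_{\delta/2}$ for every $n$. Let $W$ be a weak limit point of these measures. Then

$$|\widehat W(\lambda)|=\prod_{k\ge0}|j_\alpha(z_\alpha\lambda/N_k)|.$$

On $[0,N_0]$ we have $|\widehat W|\le1\le\sigma b$. On $[N_k,N_{k+1}]$ we have $|\widehat W|\le e^{-k-1}\le\sigma b$. So

$$W\in\mathcal P_{\frac\pi2z_\alpha\Theta(\sigma/e)},\qquad|\widehat W|\le\min(1,\sigma b).\tag{17}$$

Proposition 2(i) gives $J_p(2^{-1/p},\sigma,\delta)$. This completes the proof of (6).

*The equivalences.* Under (c), $\Theta(\sigma)$ is finite for $\sigma>1/b(0)$, and it tends to $0$ as $\sigma\to\infty$ by dominated convergence. The upper bound then gives (7) and (b). Clearly (b) implies (a). Under (a), the lower bound shows that $\Theta$ is finite at some point, which implies (c). $\square$

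**Proof of Theorem 4.** Here $b(\lambda)=e^{-\lambda^\beta}$.

*Lower bound.* Suppose $J_p(2^{-1/p},\sigma,\delta)$ holds. Proposition 2(ii) gives $V\in\mathcal P_\delta$ with $\log(1/|\widehat V(\lambda)|)\ge\lambda^\beta-\log\sigma$. The beta integral gives

$$S\int_0^{\pi/2}\cos^{-\beta}\theta\,d\theta=\frac{\pi}{2(1-\beta)}.$$

So (16) implies

$$\frac{a^\beta}{(1-\beta)S}-\log\sigma\le\delta a,\qquad a>0 .$$

The choice $a^\beta=S\log\sigma$ yields $\delta\ge\frac\beta{1-\beta}S^{-1/\beta}(\log\sigma)^{1-1/\beta}$.

*Upper bound.* Let $h,a>0$. Taylor expansion of the entire function $w\mapsto j_\alpha(\sqrt w)$ at $w=h^2\lambda^2$ gives

$$j_\alpha\big(h\sqrt{\lambda^2-a^2}\big)=\sum_{k\ge0}\frac{(ha/2)^{2k}}{k!\,(\alpha+1)_k}\,j_{\alpha+k}(h\lambda).$$

By Sonine's integral [10, §12.11], for $k\ge1$ the function $j_{\alpha+k}(z)$ is the average of $j_\alpha(zs)$ over $s\in[0,1]$ with weight $(1-s^2)^{k-1}s^{2\alpha+1}$. Hence there is $W_{h,a}\in\mathcal P_h$ with

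$$\widehat W_{h,a}(\lambda)=\frac{j_\alpha(h\sqrt{\lambda^2-a^2})}{j_\alpha(iha)} .$$

Put $k_a(x)=a-\sqrt{(a^2-x^2)_+}$. The integral formula for $j_\alpha$ shows that $\log j_\alpha(iy)=y+o(y)$ as $y\to\infty$. For fixed $t,a>0$ and $R\to\infty$ we therefore have, uniformly in $x\ge0$,

$$\widehat W_{tR^{\beta-1}/2,\;Ra}(Rx)^2\le\exp\big(-R^\beta\,t\,k_a(x)+o(R^\beta)\big).\tag{18}$$

Write $k_a(x)=\int_0^{\min(x,a)}s(a^2-s^2)^{-1/2}ds$. Tonelli's theorem and the substitution $a=s/\cos\theta$ give

$$\frac\beta S\int_0^\infty k_a(x)\,a^{\beta-2}\,da=x^\beta .$$

Since $0\le k_a(x)\le\min(a,x)$, the range $a\le1$ contributes at most $1/S$. The measure $\frac\beta Sa^{\beta-2}da$ has mass $T=\frac\beta{(1-\beta)S}$ on $[1,\infty)$.

Fix $\varepsilon>0$ and $L>1$. Truncate the integral over $[1,\infty)$ and approximate it by a Riemann–Stieltjes sum, uniformly for $x\in[0,L]$. This gives finitely many $a_i\ge1$ and $t_i>0$ such that $\sum t_i\le T$ and

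$$\sum t_i\,k_{a_i}(x)\ge\min(x,L)^\beta-\frac1S-\varepsilon,\qquad x\ge0.\tag{19}$$

For $x>L$ we have used that $k_a$ is nondecreasing.

Given a large $\sigma$, define $R$ by $\log\sigma=R^\beta(1/S+2\varepsilon)$. Apply (17) with $\exp((RL)^\beta)$ in place of $\sigma$. By (8), this gives a probability measure $W_*$ such that

$$\widehat W_*(Rx)^2\le\exp\big(-R^\beta(x^\beta-L^\beta)_+\big),\qquad W_**W_*\in\mathcal P_{C(RL)^{\beta-1}},\tag{20}$$

where $C$ depends only on $\alpha$ and $\beta$.

Let $V$ be the convolution of two copies of $W_*$ and two copies of each $W_{t_iR^{\beta-1}/2,\,Ra_i}$. Then $V\in\mathcal P_\delta$ with $\delta=R^{\beta-1}(T+CL^{\beta-1})$. By (18)–(20), for large $R$ and all $x\ge0$,

$$0\le\widehat V(Rx)\le\exp\Big(-R^\beta\Big(x^\beta-\frac1S-2\varepsilon\Big)\Big)=\sigma b(Rx).$$

Lemma 1 gives $\delta_p(\sigma)\le\delta$. Consequently,

$$\limsup_{\sigma\to\infty}\frac{\delta_p(\sigma)}{(\log\sigma)^{1-1/\beta}}\le\big(T+CL^{\beta-1}\big)\Big(\frac1S+2\varepsilon\Big)^{1/\beta-1}.$$

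Let $L\to\infty$ and $\varepsilon\to0$. The right side tends to $\frac\beta{1-\beta}S^{-1/\beta}$. $\square$

## 6. Further Discussions

The proof of (1) in [1] combines a spectral cut-off with the strong converse inequality of Ditzian and Ivanov [11]. Theorem 1 avoids the $K$-functional, makes both theorems of [1] exact, and answers the question on higher orders raised there. Its proof is elementary. Similar multipliers are used for approximating one class by another in Hilbert space; see Babenko, Babenko and Kriachko [12].

Several ingredients of the $L^p$ theory are borrowed.

- The interpolation argument in Lemma 1 is the one used for the Jung constant of $L^p$ [13,14].
- The upper bound in Theorem 2(iii) adapts the known band-limited theory [6,7]. It uses Yudin's way of constructing a weight [15] and Schoenberg's representation of $|s|^p$ [16].
- The lower bound $c_p$ is the counterpart for RKHS balls of the bounds in [4,8].
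- The infinite convolution in (17), and its link with the logarithmic integral, follow Ingham [17].
- The measures $W_{h,a}$ are Kaiser–Bessel windows; see [18].

The main new step is Proposition 2(ii). It shows that for $p>2$ the sharp Jackson inequality forces the existence of a compactly supported probability measure whose transform is dominated by a power of $\widehat\phi$. This holds although the approximant may depend nonlinearly on $f$. It leads to the criterion and the two-sided bound in Theorem 3, and to the asymptotics in Theorem 4. We know of no earlier versions of these results.

Some cases remain outside this paper. The $L^p$ results concern convolution kernels and finite $p$, and series kernels are treated only in $L^2$. For $2<p\le3$ we obtain the order of the optimal step in Example 3, but not its leading constant.

## Appendix A

We use the following classical form of the Poisson inequality; see [19, Chapter III].

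**Proposition A1.** *Let $E\not\equiv0$ be an entire function of exponential type at most $\delta$, bounded on $\mathbb R$. Then $\log|E(t)|/(1+t^2)$ is integrable on $\mathbb R$, and for every $y>0$,*

$$\log|E(iy)|\le\delta y+\frac y\pi\int_{\mathbb R}\frac{\log|E(t)|}{t^2+y^2}\,dt .$$
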